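\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}

\title{A Simple Cutting Plane Method via Averaged Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the feasibility problem, a convex set $K\subseteq[-R,R]^n$ is accessed through a separation oracle, and one must exhibit a point of $K$ or certify that no ball of radius $\epsilon$ fits inside it. Jiang, Lee, Song and Wong showed that $O(n\log\kappa)$ oracle calls and $O(n^3\log\kappa)$ further operations suffice, where $\kappa=nR/\epsilon$. We give a new algorithm with these bounds and an elementary analysis of about two pages.
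\begin{itemize}
\item In contrast to the original method [Jiang, Lee, Song and Wong, STOC 2020], it is deterministic and never approximates a leverage score.
\item In contrast to both that method and the recent deterministic one [Obozov and Gasnikov, 2026], it uses no barrier function, no recentering and no fast matrix multiplication.
\end{itemize}
The algorithm keeps a constant number of blocks of $2n$ cuts, solves a least squares problem in each block, and queries the average of the solutions. Its only data structure is a matrix inverse updated by the Sherman--Morrison formula. The analysis consists of one exact identity and a count of how a determinant grows. The identity is also a dual certificate, so the method extends directly to convex-concave games.
\end{abstract}

\section{Introduction}

Cutting plane methods locate a point of a convex set $K\subseteq\R^n$ by repeatedly proposing a candidate and receiving a hyperplane that separates it from $K$. They are judged by the number of oracle calls and by the work between calls. Suppose $K$ lies in a box of radius $R$, let $\epsilon$ be the accuracy, and put $\kappa=nR/\epsilon$. The ellipsoid method~\cite{yn76,s77,k80} spends only one rank-one update per call, but makes $O(n^2\log\kappa)$ calls. Vaidya's method~\cite{v89} makes $O(n\log\kappa)$ calls, but inverts a matrix for each of them.

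Jiang, Lee, Song and Wong~\cite{jlsw20}, improving on Lee, Sidford and Wong~\cite{lsw15}, achieved $O(n\log\kappa)$ calls with $O(n^2)$ amortized work per call. Obozov and Gasnikov~\cite{og26} recently obtained these bounds deterministically. Both algorithms follow the center of a volumetric barrier or a variant of it, and both do so with multi-level data structures built on fast matrix multiplication. \emph{Can the same bounds be reached with the tools of the ellipsoid method, namely rank-one updates and a determinant?} We show that they can.

\begin{theorem}[Main result]\label{thm:intro}
A deterministic cutting plane method solves the feasibility problem in time $O(n\cdot\SO\log\kappa+n^3\log\kappa)$, where $\SO$ denotes the cost of one oracle call. It does not use fast matrix multiplication.
\end{theorem}

This is the bound of Theorems~1.1 and~4.1 of~\cite{jlsw20}. Our formal statement, Theorem~\ref{thm:main}, has the smaller factor $\log(2R/\epsilon)$ in place of $\log\kappa$, a refinement also obtained in~\cite{og26}. The proof uses only the three textbook facts about matrices in Section~\ref{sec:prelim}.

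\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Reference} & {\bf Query point} & {\bf Complexity} & {\bf Random} & {\bf FMM}\\ \hline\hline
\cite{yn76,s77,k80} & Center of ellipsoid & $n^2\,\SO\log\kappa+n^4\log\kappa$ & No & No\\ \hline
\cite{v89} & Volumetric center & $n\,\SO\log\kappa+n^{\omega+1}\log\kappa$ & No & Yes\\ \hline
\cite{lsw15} & Hybrid center & $n\,\SO\log\kappa+n^3\log^{O(1)}\kappa$ & Yes & Yes\\ \hline
\cite{jlsw20} & Volumetric center & $n\,\SO\log\kappa+n^3\log\kappa$ & Yes & Yes\\ \hline
\cite{og26} & Modified hybrid center & $n\,\SO\log\kappa+n^3\log\kappa$ & No & Yes\\ \hline
Theorem~\ref{thm:intro} & Averaged least squares & $n\,\SO\log\kappa+n^3\log\kappa$ & No & No\\ \hline
\end{tabular}
\caption{Some methods for the feasibility problem. FMM indicates that the stated bound is proved using fast matrix multiplication, whose exponent is $\omega$.}
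\end{table}

\subsection{Applications}

When the algorithm fails to find a point, it holds a positive combination of cuts that equals a small constant. This gives a deterministic version of the result of~\cite{jlsw20} on convex-concave games, without the linear program solved there to recover multipliers. Minimizing a Lipschitz convex function is the special case with one player.

\begin{theorem}[Informal version of Theorem~\ref{thm:saddle}]
Consider an $L$-Lipschitz convex-concave game in $n$ variables whose domain lies in $[-R,R]^n$ and contains a ball of radius $r$. A point with duality gap at most $\delta Lr$ can be found with $O(n\log\frac{nR}{\delta r})$ oracle calls and $O(n^3\log\frac{nR}{\delta r})$ further operations.
\end{theorem}

\subsection{Previous works}

The methods in the table address the following task.
\begin{itemize}
\item[] \textbf{Feasibility Problem}: The input is $R$, $\epsilon$ and a separation oracle for a convex set $K\subseteq[-R,R]^n$. The output is a point of $K$, or a proof that $K$ contains no ball of radius $\epsilon$.
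\end{itemize}
Vaidya's method keeps $O(n)$ inequalities $a_i^\top x\ge b_i$ and queries an approximate minimizer of
\[
\log\det\sum_i\frac{a_ia_i^\top}{(a_i^\top x-b_i)^2}.
\]
The leverage scores of the rescaled rows determine both the gradient of this function and the inequalities to be discarded. Each move of $x$ rescales every row. The matrix therefore changes by a full-rank term in each iteration, and all scores change with it. The faster methods are ways of coping with this change.

\subsection{The Jiang-Lee-Song-Wong and Obozov-Gasnikov methods}

The method of~\cite{jlsw20} runs Vaidya's algorithm on approximate scores. They come from a three-layer data structure that combines random projections, numerical integration, batched low-rank updates and several algorithms for rectangular matrix multiplication. One must also check that Vaidya's analysis survives the errors.

The method of~\cite[Section~4]{og26} is the closest to ours and gives the simplest earlier proof we know. It evaluates the determinant at stale \emph{reference} slacks, which are corrected one at a time. The scores can then be kept exactly by rank-one updates. The query is an approximate stationary point of a potential which, for feasibility, has seven terms. These include a linearized volumetric barrier, a logarithmic barrier, a penalty on staleness, and tangents left behind by deleted rows. Every edit is followed by recentering, whose loss must be bounded. Recentering uses a second matrix built from the true slacks, and its approximate inverse is maintained by a dyadic hierarchy of snapshots using Coppersmith--Winograd multiplication.

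Three ideas in our proof already appear in~\cite{og26}: rescaling one row at a time so that scores stay exact, paying for these rescalings out of a penalty term, and freezing the contribution of a deleted row. The difference is that our algorithm never divides by a slack. It has no second matrix and no center to restore, and an identity replaces the local estimates on the potential.

\subsection{Overview of our approach}

Each stored cut carries a number, its \emph{target}. The cuts are divided into $96$ blocks of size $2n$. Each block proposes the point whose slacks best match its targets in least squares, and we query the average proposal. The oracle's answer shifts all targets slightly and replaces one cut in one block. A cut whose target exceeds $1/2$ is scaled down and its target is reset to zero. Every replacement at least doubles a determinant, and resets are too rare to undo this growth. To our knowledge, this query rule and the use of blocks to make resets rare are new.

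\subsection{Discussion of optimality}

For $R\ge2\epsilon$, any method needs $\Omega(n\log(R/\epsilon))$ oracle calls~\cite{ny83,og26}, so the count in Theorem~\ref{thm:main} is optimal up to a constant in that range. It is conjectured in~\cite{jlsw20} that the cubic work is optimal as well; see~\cite{og26} for a proposed partial resolution. As in those two papers, we count operations on real numbers and do not analyze bit complexity. The bound of $O(n^2)$ operations per oracle call is amortized. We have not optimized constants.

\subsection{Related works}

\paragraph{Leverage scores.} Measuring progress by a determinant and discarding a row of small leverage are Vaidya's ideas~\cite{v89}. Adding one row and then removing the least useful one is the exchange step of $D$-optimal design~\cite{f72,m74}. Postponing a rescaling until it is large goes back to Karmarkar~\cite{k84}. We bypass the leverage score data structure of~\cite{jlsw20} and do not reprove it; it has other uses, for example in~\cite{en26}.

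\paragraph{Relaxation and rescaling.} Our shift of the targets is a relaxation, or perceptron, step~\cite{a54,ms54} in the space of slack vectors. Alternating such steps with the rescaling of single coordinates resembles Chubanov's algorithm~\cite{c15}. Rescaling algorithms exist in the oracle model~\cite{c17,dvz20}; the bound in~\cite{dvz20} on the number of calls is cubic in the dimension.

\paragraph{Dual certificates.} Burrell and Todd~\cite{bt85} maintain dual weights within the ellipsoid method. The passage from weights on cuts to approximate saddle points, used in Appendix~\ref{sec:saddle}, follows Nemirovski, Onn and Rothblum~\cite{nor10}.

\section{Our Techniques}\label{sec:tech}

This section motivates the algorithm. The proofs do not depend on it.

\subsection{A certificate in place of a barrier}

Write each cut as an affine function $\ell_i(z)=a_i^\top z-b_i$ that is nonnegative on $K$. At the center of an $\epsilon$-ball inside $K$ we have $\ell_i\ge\epsilon\|a_i\|$. So no such ball exists if a positive combination of cuts is a constant function whose value is small compared with the weighted normals. We maintain such a combination, with weights $1-p_i$, and make the normals grow. The numbers $p_i$ are the targets.

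To bring in a new cut with normal $a$ and weight $1$, we write $a=\sum_ic_ia_i$ and lower the old weights by $c_i$. The weights must stay positive, so we record their drift with a quadratic penalty and track
\[
G=\sum_i\bigl(2(1-p_i)\ell_i(z)+p_i^2\bigr),
\]
which does not depend on $z$. The least squares query is chosen so that the terms linear in $c$ cancel. Thus $G$ rises by exactly $\|c\|^2$, whatever the oracle answers.

When a weight $1-p_i$ falls below $1/2$, we absorb it into $\ell_i$ and reset $p_i$ to zero. No other weight changes, and $G$ drops by more than $1/4$. The algorithm continues only while $G$ is positive, which limits the number of resets.

\subsection{Many blocks}

A reset shrinks a row and may cost a constant factor in the determinant. With a single matrix, our bound on this loss exceeds the gain from new cuts. We therefore keep $k$ blocks and let each supply a $1/k$ share of $a$. This makes $\|c\|^2\le3/k$. The new cut still enters one block at full size, so its gain does not depend on $k$. Writing $D$ for the product of the blocks' determinants, the accounts are as follows.
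\begin{center}
\begin{tabular}{|l|l|l|}
\hline
{\bf Event} & {\bf Effect on $G$} & {\bf Effect on $\log_2D$}\\ \hline\hline
New cut & rises by at most $3/k$ & rises by at least $1$\\ \hline
Reset & drops by at least $1/4$ & drops by at most $4$\\ \hline
\end{tabular}
\end{center}
For $k=96$, the first $T$ cuts cause at most $T/8+O(n)$ resets. Hence $\log_2D\ge T/2-O(n)$, while $G$ grows at most linearly in $T$.

\bigskip\noindent{\bf Organization.} Section~\ref{sec:prelim} fixes the model and recalls the matrix facts. Section~\ref{sec:method} contains the algorithm and its whole analysis. Appendix~\ref{sec:saddle} treats convex-concave games and is not needed for Theorem~\ref{thm:intro}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. Norms and balls are Euclidean, and $H\succ0$ means that $H$ is positive definite. Arithmetic operations, comparisons and square roots have unit cost.

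On input $x\in\R^n$, a \emph{separation oracle} for $K$ either asserts $x\in K$ or returns $a\ne0$ with $a^\top(z-x)\ge0$ for all $z\in K$. A query outside the box can always be answered with the inward normal of a violated facet. We assume $\epsilon\le R$, since otherwise even the box contains no ball of radius $\epsilon$. As usual, $\log\kappa$ is read as at least $1$.

\subsection{Basic results on matrices}

\begin{fact}[Rank-one update]\label{fac:rankone}
Let $H\succ0$, $a\in\R^n$, $\theta\in\R$, and suppose $\rho:=1+\theta a^\top H^{-1}a>0$. Then $H':=H+\theta aa^\top$ is positive definite, $\det H'=\rho\det H$, and
\[
(H')^{-1}=H^{-1}-\frac{\theta}{\rho}\,(H^{-1}a)(H^{-1}a)^\top .
\]
\end{fact}
\begin{proof}
The eigenvalues of $H^{-1/2}H'H^{-1/2}$ are $1,\dots,1,\rho$. The last claim is the Sherman--Morrison formula, checked by multiplying with $H'$.
\end{proof}

In the next two facts, $a_1,\dots,a_m\in\R^n$ and $H=\sum_ia_ia_i^\top\succ0$.

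\begin{fact}[Leverage scores]\label{fac:leverage}
The scores $\sigma_i=a_i^\top H^{-1}a_i$ lie in $[0,1]$ and sum to $n$.
\end{fact}
\begin{proof}
The vectors $v_i=H^{-1/2}a_i$ satisfy $\|v_i\|^2=\sigma_i$ and $\sum_iv_iv_i^\top=I$. So $v_iv_i^\top\preceq I$, and taking the trace gives the sum.
\end{proof}

\begin{fact}[Determinant bound]\label{fac:det}
$\det H\le\bigl(\frac en\sum_i\|a_i\|\bigr)^{2n}$.
\end{fact}
\begin{proof}
Let $S$ range over the $n$-element subsets of $[m]$. The Cauchy--Binet formula and Hadamard's inequality give $\det H=\sum_S\det(a_i:i\in S)^2\le\sum_S\prod_{i\in S}\|a_i\|^2$. Hence
$\sqrt{\det H}\le\sum_S\prod_{i\in S}\|a_i\|\le(\sum_i\|a_i\|)^n/n!$. Finally, $n!\ge(n/e)^n$.
\end{proof}

\section{Averaged Least Squares Cutting Plane Method}\label{sec:method}

\subsection{Main result}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro}]\label{thm:main}
Let $0<\epsilon\le R$, and let $K\subseteq[-R,R]^n$ be a convex set, possibly empty, given by a separation oracle. A deterministic algorithm either returns a point of $K$ or certifies that $K$ contains no ball of radius $\epsilon$. It makes $O(n\log(2R/\epsilon))$ oracle calls and $O(n^3\log(2R/\epsilon))$ further operations.
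\end{theorem}

After scaling we take $R=1$. The method is Algorithm~\ref{alg:main}. A \emph{row} $i$ consists of an affine function $\ell_i(z)=a_i^\top z-b_i$ and a \emph{target} $p_i\in\R$, which may be negative. The \emph{active} rows are partitioned into $k=96$ blocks $B_1,\dots,B_k$, each of size $2n$ between iterations. A row removed from its block is \emph{retired}, and its function and target never change again. The symbols
\[
H_j=\sum_{i\in B_j}a_ia_i^\top,\qquad \sigma_i=a_i^\top H_j^{-1}a_i\quad(i\in B_j)
\]
always refer to the current contents of the blocks. The point $x_j$ in the algorithm is the minimizer of $\sum_{i\in B_j}(\ell_i(z)-p_i)^2$ over $z\in\R^n$.

\begin{algorithm}[ht]
\caption{Averaged least squares cutting plane method ($R=1$, $k=96$)}\label{alg:main}
\begin{algorithmic}[1]
\State Give each block its own copy of the $2n$ rows $1\pm z_1,\dots,1\pm z_n$, all with target $0$
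\State $G\gets4kn$
\While{$\epsilon\sum_{i\text{ active}}\|a_i\|\le G$} \Comment{Test}
  \State $x_j\gets H_j^{-1}\sum_{i\in B_j}(b_i+p_i)a_i$ for $j\in[k]$, and $x\gets\frac1k\sum_jx_j$ \Comment{Query}
  \State Call the oracle at $x$; \textbf{if} it asserts $x\in K$ \textbf{then return} $x$
  \State Scale its answer $a$ by a positive factor so that $\max_ja^\top H_j^{-1}a=3$
  \State Let $j^*$ attain this maximum
  \State $c_i\gets\frac1k\,a^\top H_j^{-1}a_i$ for all $j\in[k]$ and $i\in B_j$ \Comment{Shift}
  \State $p_i\gets p_i+c_i$ for all active $i$, and $G\gets G+\|c\|^2$
  \State Add the row $a^\top(z-x)$, with target $0$, to $B_{j^*}$ \Comment{Exchange}
  \State Retire a row of the enlarged block $B_{j^*}$ with the smallest score $\sigma_i$
  \For{each active $i$ with $p_i>1/2$}
    \State $G\gets G-p_i^2$, then $\ell_i\gets(1-p_i)\ell_i$, then $p_i\gets0$ \Comment{Reset}
  \EndFor
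\EndWhile
\State \Return ``$K$ contains no ball of radius $\epsilon$''
\end{algorithmic}
\end{algorithm}

We deduce the theorem from the lemmas of the next three subsections. Those lemmas do not mention $K$: they hold for any sequence of nonzero answers $a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:count} and~\ref{lem:time} bound the calls and the operations. A returned point lies in $K$. It remains to show that the test cannot fail if $K$ contains a ball of radius $\epsilon$, say with center $z$.

By Lemma~\ref{lem:invariant}(b), every $\ell_i$ is nonnegative on $K$, so $\ell_i(z)\ge\epsilon\|a_i\|$. By Lemma~\ref{lem:invariant}(a), every summand of~\eqref{eq:invariant} is then nonnegative at $z$, and at each test the active rows have $2(1-p_i)\ge1$. Therefore
\[
G\ \ge\sum_{i\text{ active}}\ell_i(z)\ \ge\ \epsilon\sum_{i\text{ active}}\|a_i\|,
\]
and the test passes. So a failed test, together with~\eqref{eq:invariant}, certifies that no such ball exists.
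\end{proof}

\subsection{The invariant}

The next three lemmas are proved together by induction over the iterations. We assume that all $H_j\succ0$ when an iteration begins. This holds initially because $H_j=2I$, and Lemma~\ref{lem:det} carries it to the next iteration.

\begin{lemma}[Shift]\label{lem:shift}
In every iteration $\|c\|^2\le3/k=1/32$. Moreover, with the rows and targets as they are just before the shift,
\[
\sum_{i\text{ active}}c_i\,(\ell_i(z)-p_i)=a^\top(z-x)\qquad\text{for all }z\in\R^n.
\]
\end{lemma}
\begin{proof}
For each block, $\sum_{i\in B_j}c_i^2=a^\top H_j^{-1}H_jH_j^{-1}a/k^2\le3/k^2$. Summing over $j$ gives the first claim. By the definition of $x_j$,
\[
\sum_{i\in B_j}a_i\,(\ell_i(z)-p_i)=H_jz-\sum_{i\in B_j}(b_i+p_i)a_i=H_j(z-x_j).
\]
Multiply on the left by $\frac1ka^\top H_j^{-1}$ and sum over $j$ to get the second.
\end{proof}

\begin{lemma}[Invariant]\label{lem:invariant}
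The following statements hold.
\begin{enumerate}
\item[(a)] All targets are at most $3/4$ at all times. At each test, the active targets are at most $1/2$.
\item[(b)] Each $\ell_i$ is a positive multiple of the function with which row $i$ was created.
\item[(c)] At each test, summing over both active and retired rows,
\begin{equation}\label{eq:invariant}
\sum_i\bigl(2(1-p_i)\,\ell_i(z)+p_i^2\bigr)=G\qquad\text{for all }z\in\R^n.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Targets start at $0$. A shift raises an active target by at most $\|c\|<1/4$, and the resets then remove all active targets above $1/2$. This proves (a). A reset multiplies $\ell_i$ by $1-p_i\ge1/4$, which proves (b).

For (c), the functions in each initial block sum to $2n$, so both sides start at $4kn$. By Lemma~\ref{lem:shift}, the shift changes the left side by
\[
\sum_{i\text{ active}}\bigl(-2c_i\ell_i(z)+2c_ip_i+c_i^2\bigr)=-2a^\top(z-x)+\|c\|^2 .
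\]
The new row adds $2a^\top(z-x)$, so the net change is $\|c\|^2$, the same as for $G$. Retiring a row changes neither side. A reset preserves the function $(1-p_i)\ell_i$ and removes $p_i^2$ from both sides.
\end{proof}

\subsection{Number of iterations}

Let $D=\prod_{j=1}^k\det H_j$.

\begin{lemma}[Change of the determinant]\label{lem:det}
An exchange multiplies $D$ by at least $2$, and a reset multiplies $D$ by at least $1/16$. All $H_j$ remain positive definite throughout.
\end{lemma}
\begin{proof}
Each change is a rank-one update of a single $H_j$, so by Fact~\ref{fac:rankone} it suffices to bound its factor $\rho$. Adding the new row has $\rho=1+3=4$. The block then has $2n+1$ scores, which sum to $n$ by Fact~\ref{fac:leverage}. The smallest is below $1/2$, so retiring that row has $\rho=1-\sigma_i>1/2$. A reset of row $i$ has
\[
\rho=1-\bigl(1-(1-p_i)^2\bigr)\sigma_i\ \ge\ (1-p_i)^2\ \ge\ 1/16,
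\]
because $\sigma_i\le1$ and $1/2<p_i\le3/4$.
\end{proof}

\begin{lemma}[Iterations and resets]\label{lem:count}
Suppose the test passes after $T$ complete iterations containing $h$ resets in total. Then
\[
h\le16kn+T/8\qquad\text{and}\qquad T\le8kn\bigl(43+\log_2(1/\epsilon)\bigr).
\]
Consequently the whole run has $O(n\log(2/\epsilon))$ iterations and resets.
\end{lemma}
\begin{proof}
A shift raises $G$ by at most $1/32$ and a reset lowers it by at least $1/4$. Since the test passes,
\begin{equation}\label{eq:budget}
0\ \le\ \epsilon\sum_{i\text{ active}}\|a_i\|\ \le\ G\ \le\ 4kn+\frac T{32}-\frac h4 .
\end{equation}
This gives the bound on $h$. Initially $D\ge1$. Lemma~\ref{lem:det} bounds $D$ from below, and Fact~\ref{fac:det} with~\eqref{eq:budget} bounds each $\det H_j$ from above:
\[
2^{T/2-64kn}\ \le\ 2^{T-4h}\ \le\ D\ \le\ \Bigl(\frac{e\,(4kn+T/32)}{n\epsilon}\Bigr)^{2kn}.
\]
Put $\tau=T/(4kn)$ and take $2kn$-th roots. As $4ek<2^{11}$ and $1+\tau/32\le2^{\tau/2}$, we obtain
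\[
2^{\tau-32}\ \le\ \frac{4ek\,(1+\tau/32)}{\epsilon}\ \le\ \frac{2^{11+\tau/2}}{\epsilon}.
\]
Thus $\tau/2\le43+\log_2(1/\epsilon)$, which is the bound on $T$. The last test that passes is followed by only one iteration, and it resets at most $2kn$ rows.
\end{proof}

\subsection{Running time analysis}

\begin{lemma}[Running time]\label{lem:time}
Apart from oracle calls, Algorithm~\ref{alg:main} uses $O(n^3\log(2/\epsilon))$ operations.
\end{lemma}
\begin{proof}
Store the active rows, the inverses $H_j^{-1}$ and the scores $\sigma_i$. Initially $H_j^{-1}=I/2$ and $\sigma_i=1/2$. There are $O(n)$ active rows and $O(1)$ blocks, so the test, the query and the shift take $O(n^2)$ operations.

Adding, retiring or resetting a row replaces one $H_j$ by $H_j+\theta vv^\top$ for some $\theta$ and $v$. Compute $u=H_j^{-1}v$ and $\rho=1+\theta v^\top u$. By Fact~\ref{fac:rankone}, we subtract $(\theta/\rho)uu^\top$ from the inverse and $(\theta/\rho)(a_i^\top u)^2$ from the score of each unchanged row of that block. The score of the added or rescaled row is computed directly. All this takes $O(n^2)$ operations. There are two such updates per iteration and one per reset, so Lemma~\ref{lem:count} completes the proof.
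\end{proof}

The algorithm never reads a retired row, so it needs to store only $O(n^2)$ numbers. To output the identity~\eqref{eq:invariant} explicitly, record each row as it retires, at a cost of $O(n)$ per iteration.

\appendix
\section{Cutting Plane Method for Convex-Concave Games}\label{sec:saddle}

Let $Z=\mathcal U\times\mathcal V\subseteq[-R,R]^n$ be compact and convex and contain a ball of radius $r$. Let $f(u,v)$ be continuous on $Z$, convex in $u$ and concave in $v$. We assume an oracle that, at $x\in\R^n$, does one of two things. It may return $a\ne0$ with $a^\top(z-x)\ge0$ for all $z\in Z$. Otherwise it asserts $x\in Z$ and returns $g=(g_u,-g_v)$ with $\|g\|\le L$, where $g_u$ is a subgradient of $f$ in $u$ and $g_v$ is a supergradient in $v$, both at $x$.

\begin{theorem}\label{thm:saddle}
For $0<\delta\le1/2$, one can deterministically find $(\hat u,\hat v)\in Z$ with
\[
\max_{v\in\mathcal V}f(\hat u,v)-\min_{u\in\mathcal U}f(u,\hat v)\le\delta Lr,
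\]
using $O(n\log\frac{nR}{\delta r})$ oracle calls and $O(n^3\log\frac{nR}{\delta r})$ further operations.
\end{theorem}
\begin{proof}
Scale so that $R=1$, which leaves $Lr$ and $R/r$ unchanged. Let $d=2\sqrt n$ be the diameter of the box, so that $r\le d$. Run Algorithm~\ref{alg:main} with $\epsilon=\delta r^2/(4d)\le r/2$, using $-g$ as the answer whenever the oracle returns $g$. If $g=0$, the query is a saddle point and we stop. Otherwise, by Lemmas~\ref{lem:count} and~\ref{lem:time}, the test fails within the stated bounds.

At that moment put $\lambda_i=2(1-p_i)\|a_i\|>0$ for every row, active or retired, and let $\Lambda=\sum_i\lambda_i$. Lemma~\ref{lem:invariant} and the failed test give
\begin{equation}\label{eq:cert}
\sum_i\lambda_i\frac{\ell_i(z)}{\|a_i\|}\ \le\ G\ <\ \epsilon\Lambda\qquad\text{for all }z\in\R^n.
\end{equation}
Let $J$ be the set of rows $i$ that came from a vector $g_i$ returned at a query $w_i=(u_i,v_i)\in Z$, and let $\Lambda_J=\sum_{i\in J}\lambda_i$. For $i\in J$ we have $\ell_i(z)/\|a_i\|=g_i^\top(w_i-z)/\|g_i\|$, which is at least $-d$ on $Z$. For $i\notin J$, the ratio $\ell_i(z)/\|a_i\|$ is nonnegative on $Z$ and at least $r$ at the center of the ball. Evaluating~\eqref{eq:cert} at that center gives $r(\Lambda-\Lambda_J)-d\Lambda_J<r\Lambda/2$. Hence $\Lambda_J>r\Lambda/(4d)$.

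For $i\in J$ let $\mu_i$ be proportional to $\lambda_i/\|g_i\|$, with $\sum_{i\in J}\mu_i=1$. The normalizing sum is at least $\Lambda_J/L$. Dropping the rows outside $J$ from~\eqref{eq:cert}, we get for every $z=(u,v)\in Z$
\[
\sum_{i\in J}\mu_i\,g_i^\top(w_i-z)\ \le\ \frac{\epsilon\Lambda L}{\Lambda_J}\ \le\ \frac{4\epsilon dL}{r}\ =\ \delta Lr .
\]
The subgradient and supergradient inequalities give $g_i^\top(w_i-z)\ge f(u_i,v)-f(u,v_i)$. Set $(\hat u,\hat v)=\sum_{i\in J}\mu_iw_i$. By Jensen's inequality, $f(\hat u,v)-f(u,\hat v)\le\delta Lr$ for all $(u,v)\in Z$.
\end{proof}

\begin{thebibliography}{JLSW20}\small
\bibitem[Agm54]{a54} S. Agmon. The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics}, 6:382--392, 1954.
\bibitem[BT85]{bt85} B. P. Burrell and M. J. Todd. The ellipsoid method generates dual variables. \emph{Mathematics of Operations Research}, 10:688--700, 1985.
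\bibitem[Chu15]{c15} S. Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Mathematical Programming}, 153:687--713, 2015.
\bibitem[Chu17]{c17} S. Chubanov. A polynomial algorithm for linear feasibility problems given by separation oracles. Optimization Online, 2017.
\bibitem[DVZ20]{dvz20} D. Dadush, L. A. V\'egh and G. Zambelli. Rescaling algorithms for conic feasibility. \emph{Mathematics of Operations Research}, 45:732--754, 2020. arXiv:1611.06427.
\bibitem[EN26]{en26} A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
\bibitem[Fed72]{f72} V. V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem[JLSW20]{jlsw20} H. Jiang, Y. T. Lee, Z. Song and S. C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. In \emph{STOC}, pages 944--953, 2020. arXiv:2004.04250.
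\bibitem[Kar84]{k84} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.
\bibitem[Kha80]{k80} L. G. Khachiyan. Polynomial algorithms in linear programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20:53--72, 1980.
\bibitem[LSW15]{lsw15} Y. T. Lee, A. Sidford and S. C.-w. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, pages 1049--1065, 2015. arXiv:1508.04874.
\bibitem[Mit74]{m74} T. J. Mitchell. An algorithm for the construction of ``D-optimal'' experimental designs. \emph{Technometrics}, 16:203--210, 1974.
\bibitem[MS54]{ms54} T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics}, 6:393--404, 1954.
\bibitem[NOR10]{nor10} A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35:52--78, 2010.
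\bibitem[NY83]{ny83} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[OG26]{og26} M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem[Sho77]{s77} N. Z. Shor. Cut-off method with space extension in convex programming problems. \emph{Cybernetics}, 13:94--96, 1977.
\bibitem[Vai89]{v89} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. In \emph{FOCS}, pages 338--343, 1989.
\bibitem[YN76]{yn76} D. B. Yudin and A. S. Nemirovski. Informational complexity and efficient methods for the solution of convex extremal problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.
\end{thebibliography}

\end{document}
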